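# A stabilizing horizon of optimal worst-case order for linear data-driven MPC with bounded inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the prediction horizon must be in regularized data-driven model predictive control (MPC) without terminal ingredients. The plant is a minimal linear system with compact convex input constraints and no output constraints. The data are persistently exciting, and the output noise is small. The guarantee of Bongard, Berberich, Köhler and Allgöwer requires a horizon proportional to a bound $\bar Y$ on the cost. We show that a horizon proportional to $T+\ln\bar Y$, with a plant-dependent factor, suffices for all initial conditions that can be steered to the origin in $T$ steps at cost $\bar Y$. The closed loop settles within a time of the same order and then converges exponentially, up to an error linear in the online noise. Two examples show that the order of neither term can be reduced. For a triple integrator and initial conditions of size $r_0$, the horizon bound drops from order $r_0^7$ to the optimal order $r_0$. For unbounded convex input sets, we obtain the weaker bound $T+\bar Y^{1/3}$.

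## I. Introduction

Data-driven MPC replaces the prediction model by Hankel matrices of one measured trajectory [2], [3]. Its simplest version has no terminal cost and no terminal constraint, so stability rests on the length of the horizon. Long horizons are expensive here, because they enlarge both the online problem and the required experiment. We determine the worst-case order of the horizon needed for a prescribed region of attraction when the inputs are bounded.

### Related work

Berberich et al. [4] proved closed-loop guarantees using terminal equality constraints. Without noise, their scheme works whenever the state can be steered to the origin within the horizon. With noise, their guarantee concerns a multi-step implementation. Later work treats the noise as an input disturbance [5] and designs terminal ingredients from noisy data [6].

The closest result is due to Bongard et al. [1, Thm. 2]. They prove practical exponential stability of the one-step scheme without terminal ingredients on a sublevel set $\{Y_L\le\bar Y\}$ of a Lyapunov function. Their horizon grows linearly in $\bar Y$. As in model-based theory [7], [8], [14], the reason is an averaging argument: a long trajectory of bounded cost must pass close to the origin.

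Sharper estimates use a bound $\gamma$ on the ratio of the optimal cost to the squared state norm [9]. The recent data-driven result of Bold et al. [10] needs a horizon of order $\gamma\ln\gamma$. Under input saturation, both $\bar Y$ and $\gamma$ can be far larger than the time needed to reach the origin. Horizons comparable to that time are available if one changes the objective by a heavily weighted terminal cost [12] or tail [13].

### Contribution

We analyze the scheme of [1] without modification, for minimal plants, closed convex input sets and small noise.

- For bounded input sets, a horizon of order $T+\ln\bar Y$ is stabilizing, where $T$ is the steering time. No assumption on the eigenvalues is needed. For unbounded input sets, order $T+\bar Y^{1/3}$ suffices.
- The closed loop settles within a time of the same order. Without online noise, its cost is near-optimal.
- Both terms of $T+\ln\bar Y$ are necessary in the worst case.

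The following table gives the order of the horizon bounds for a triple integrator with bounded input and a ball of radius $r_0$.

| [1] | Bounds linear in $\gamma$ or larger | This paper | Lower bound |
|---|---|---|---|
| at least $r_0^7$ | at least $r_0^5$ | $r_0$ | $r_0$ |

The new ingredient is a bound on the settling time of optimal predictions (Lemma 3). Its proof uses the product of state and costate, a familiar tool in turnpike theory [15], and an inequality of Landau–Kolmogorov type. Our treatment of noise builds on [1], [5]. That errors proportional to the state cause no offset is known from [10], [11].

### Outline

Section II fixes the setting. Sections III and IV treat exact and noisy data, respectively. Section V gives the lower bounds, and Section VI concludes. The Appendix proves Lemma 3.

### Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|x\|_Q^2=x^\top Qx$, $u_{[a,b]}$ for a stacked sequence, and $H_L(u)$ for the Hankel matrix of depth $L$.

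A *constant* is a positive number that depends only on the plant and on the design parameters $Q,R,\mathbb U,l,\lambda_\alpha,\lambda_\sigma$ introduced below. It never depends on the horizon, the initial condition, the data or the noise. We write $f\lesssim g$ if $f\le cg$ for a constant $c$, and $f\asymp g$ if also $g\lesssim f$.

## II. Preliminaries

### A. Problem setting

The unknown plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $(A,B)$ controllable and $(A,C)$ observable. An input is *admissible* if it lies in $\mathbb U$, a closed convex set that contains a ball of radius $r>0$ around zero. For weights $Q,R\succ0$, put
$$w_t=(R^{1/2}u_t,\;Q^{1/2}y_t),$$
so that the stage cost is $\|w_t\|^2$. By observability, every trajectory satisfies
$$\|x_k\|^2+\|x_{k+n}\|^2\lesssim\sum_{j=k}^{k+n-1}\|w_j\|^2. \tag{2}$$
By controllability, a *deadbeat input* depending linearly on $x$ steers $x$ to zero in $n$ steps at cost $\lesssim\|x\|^2$. It is admissible when $\|x\|$ is below a constant.

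### B. Extended state-space system

Let $l$ be at least the observability index, and let $\xi_t=(u_{[t-l,t-1]},y_{[t-l,t-1]})$. Throughout, $\xi$ ranges over the extended states that (1) can generate. Both $x_{t-l}$ and $x_t$ are linear functions of $\xi_t$, and $x$ denotes the current state belonging to $\xi$.

As in [9], [10], we use the quadratic storage function
$$W(\xi_t)=\|\xi_t\|_{P_{\rm o}}^2=\sum_{j=1}^l\frac{l+1-j}{l}\|w_{t-j}\|^2 .$$
With $\epsilon_{\rm o}=\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}/l$, it satisfies
$$W(\xi)\ge\epsilon_{\rm o}\|\xi\|^2,\qquad W(\xi_{t+1})\le W(\xi_t)+\|w_t\|^2-\epsilon_{\rm o}\|\xi_t\|^2. \tag{3}$$

For an integer $T\ge1$ and $\bar Y\ge1$, let $\mathbb X(T,\bar Y)$ be the set of all $\xi_0$ for which some admissible input achieves
$$x_T=0,\qquad W(\xi_0)+\sum_{k<T}\|w_k\|^2\le\bar Y.$$
Our horizon bound is a multiple of
$$\Lambda=\begin{cases}T+\ln\bar Y&\text{if }\mathbb U\text{ is bounded},\\ T+\bar Y^{1/3}&\text{otherwise.}\end{cases} \tag{4}$$

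### C. The Fundamental Lemma

Let $\{u_k^{\rm d},x_k^{\rm d},y_k^{\rm d}\}_{k=0}^{N-1}$ be a trajectory of (1), whose state is not measured. We assume throughout that $u^{\rm d}$ is persistently exciting of order $L+l+n$, meaning that $H_{L+l+n}(u^{\rm d})$ has full row rank.

**Lemma 1** ([2, Cor. 2]). *Under these assumptions, the matrix*
$$H_{ux}=\begin{bmatrix}H_{L+l}(u^{\rm d})\\ H_1(x^{\rm d}_{[0,N-L-l]})\end{bmatrix}$$
*has full row rank.*

Let $G$ be the matrix that maps $(u_{[-l,L-1]},x_{-l})$ to $y_{[-l,L-1]}$. Then $H_{L+l}(y^{\rm d})=GH_{ux}$, so the exact Hankel matrices span all input-output trajectories of length $L+l$. Our noise bounds involve the pseudoinverse $H_{ux}^\dagger$ through
$$M=N+\|G\|+\|H_{ux}^\dagger\|\ \ge L. \tag{5}$$

## III. Nominal data-driven MPC

With exact data, Lemma 1 shows that minimizing the predicted cost over the span of the Hankel matrices, given the past $l$ samples, is equivalent to
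$$V_L(x)=\min_{\mathbf u\in\mathbb U^L}J_L(x,\mathbf u),\qquad J_L(x,\mathbf u)=\sum_{k=0}^{L-1}\|w_k\|^2, \tag{6}$$
subject to (1) and $x_0=x$. We call the unique optimal sequence $w(x)=(w_0,\dots,w_{L-1})$ the *plan*. Define
$$h_k(x)=\Big(\sum_{j=k}^{L-1}\|w_j\|^2\Big)^{1/2},\qquad \zeta(x)=\|Cx_L\|_Q,$$
where $x_L$ is the final state of the plan and $h_k=0$ for $k\ge L$. The nominal scheme applies the first input of the plan. We denote the resulting successors by $x^+$ and $\xi^+$.

Following [1], [7], put $Y_L(\xi)=V_L(x)+W(\xi)$. By (3) and the deadbeat input,
$$\min\{1,Y_L(\xi)\}\lesssim\|\xi\|^2\lesssim Y_L(\xi). \tag{7}$$

**Lemma 2.** *There are constants $\delta,\rho\in(0,1)$ such that, for all $L\ge n$, all $x,x'$ and all $k\ge0$,*
$$\|w(x)-w(x')\|\lesssim M\|x-x'\|, \tag{8}$$
$$h_k(x)\le\delta\ \Longrightarrow\ h_j(x)\lesssim\rho^{\,j-k}h_k(x)\quad\text{for all }j\ge k, \tag{9}$$
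$$\|w_0\|^2+V_L(x^+)\le V_L(x)+\zeta(x)^2,\qquad h_k(x^+)\le h_{k+1}(x)+2\zeta(x). \tag{10}$$

*Proof.* The plan is the point of least norm in $\mathcal Ox+\mathcal K$. Here $\mathcal K$ is the closed convex set of admissible responses from the zero state, and $\mathcal Ox$ is the free response, with $\|\mathcal O\|\lesssim\|G\|$. Thus $w(x)$ is the residual of the projection of $\mathcal Ox$ onto $-\mathcal K$. This residual is nonexpansive, which gives (8).

Let $h_k\le\delta$ and $k\le j\le L-n$. For small $\delta$, (2) makes the deadbeat input from $x_j$ admissible. Tails of the plan are optimal, so
$$h_j^2\lesssim\|x_j\|^2\lesssim h_j^2-h_{j+n}^2.$$
For $j>L-n$, we have $h_{j+n}=0$. This proves (9).

Shift the plan by one step and append the input zero. The resulting sequence $w'$ is feasible at $x^+$, and
$$\|w'\|^2=V_L(x)-\|w_0\|^2+\zeta^2=V_{L-1}(x^+)+\zeta^2\le V_L(x^+)+\zeta^2.$$
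The first equality gives the first part of (10). The least-norm property gives $\|w'-w(x^+)\|^2\le\|w'\|^2-V_L(x^+)\le\zeta^2$. The last entry of $w'$ has norm $\zeta$, so the second part follows. ∎

The next lemma says that the plan settles almost as early as any admissible trajectory can.

**Lemma 3 (Settling time).** *There is a constant $c_1$ such that, for every horizon $L$ and every $\xi\in\mathbb X(T,\bar Y)$,*
$$h_k(x)\le\delta\qquad\text{for all }k\ge k_{\rm s}:=\lceil c_1\Lambda\rceil.$$

The proof is in the Appendix. It adds the multipliers of the input constraints to the remaining cost and shows that this sum decays quickly.

Lemma 3 cannot simply be reapplied at each time step, since $\mathbb X(T,\bar Y)$ need not be invariant. Sublevel sets of $Y_L$ do not help either, since they can contain states with much larger steering times. We therefore use the second half of the plan to define
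$$F(x)=\sum_{k\ge\lceil L/2\rceil}h_k(x),\qquad \mathbb D=\{\xi: F(x)\le\delta\}.$$

**Theorem 1 (Nominal guarantees).** *Under the assumptions of Section II, there are constants $c$ and $\theta,a\in(0,1)$ with the following property. If $L\ge c\Lambda$, then $\mathbb X(T,\bar Y)\subseteq\mathbb D$, and every $\xi\in\mathbb D$ satisfies*
$$\zeta(x)^2\lesssim\rho^L\min\{1,Y_L(\xi)\}, \tag{11a}$$
$$F(x^+)\le\theta F(x), \tag{11b}$$
$$Y_L(\xi^+)\le Y_L(\xi)-2a\min\{1,Y_L(\xi)\}. \tag{11c}$$
*In particular, $\mathbb D$ is invariant, and the nominal closed loop is exponentially stable on $\mathbb X(T,\bar Y)$.*

*Proof.* Since $\Lambda\ge1$, we may assume that $L$ exceeds $4k_{\rm s}$ and any given constant. On $\mathbb X(T,\bar Y)$, Lemma 3 and (9) give $F\lesssim\rho^{L/4}$, and hence $F\le\delta$.

Let $\xi\in\mathbb D$ and $h=h_{\lceil L/2\rceil}(x)$. Then $h\le\delta$ and $h^2\le Y_L(\xi)$. By (2) and (9),
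$$\zeta(x)\lesssim h_{L-n}(x)\lesssim\rho^{L/2}h,\qquad F(x)\lesssim h.$$
The first bound gives (11a). Summing the second inequality of (10) over $k$ yields, for large $L$,
$$F(x^+)\le F(x)-h+2L\zeta(x)\le F(x)-h/2.$$
This proves (11b). Finally, (3) and (10) give
$$Y_L(\xi^+)\le Y_L(\xi)-\epsilon_{\rm o}\|\xi\|^2+\zeta(x)^2.$$
Together with (7) and (11a), this implies (11c) for large $L$. Exponential stability follows from (7) and (11c), because $Y_L\le\bar Y$ on $\mathbb X(T,\bar Y)$. ∎

## IV. Robust data-driven MPC

### A. Robust data-driven MPC scheme

The recorded outputs are now $\tilde y_k^{\rm d}=y_k^{\rm d}+\varepsilon_k^{\rm d}$, with $\|\varepsilon_k^{\rm d}\|_\infty\le\bar\varepsilon$ and $\bar\varepsilon>0$. The online measurements are $\tilde y_t=y_t+\varepsilon_t$, with $\|\varepsilon_t\|_\infty\le\bar e$ for $t\ge-l$. The setting of [1] is $\bar e=\bar\varepsilon$.

For fixed $\lambda_\alpha,\lambda_\sigma>0$, the problem studied in [1] is
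$$\begin{aligned}\min_{\alpha,\sigma,\bar u,\bar y}\quad&\sum_{k=0}^{L-1}\big(\|\bar u_k\|_R^2+\|\bar y_k\|_Q^2\big)+\lambda_\alpha\bar\varepsilon\|\alpha\|^2+\frac{\lambda_\sigma}{\bar\varepsilon}\|\sigma\|^2\\ \text{s.t.}\quad&\bar u=H_{L+l}(u^{\rm d})\alpha,\qquad \bar y+\sigma=H_{L+l}(\tilde y^{\rm d})\alpha,\\ &\bar u_{[-l,-1]}=u_{[t-l,t-1]},\qquad \bar y_{[-l,-1]}=\tilde y_{[t-l,t-1]},\\ &\bar u_{[0,L-1]}\in\mathbb U^L.\end{aligned} \tag{12}$$

**Algorithm 1.** At each time $t\ge0$, solve (12) and apply $u_t=\bar u_0^*$.

### B. Technical result on the effect of noise

**Lemma 4.** *Problem (12) always has a unique solution. Let $\mathbf u^*=\bar u^*_{[0,L-1]}$ and $\nu=\sqrt{\bar\varepsilon}\|\xi_t\|+\bar e$. If $\bar\varepsilon\le M^{-2}$, there is a vector $d$ with $\|d\|\lesssim M^4\nu$ such that*
$$\big(\tfrac12\nabla_{\mathbf u}J_L(x_t,\mathbf u^*)+d\big)^\top(\mathbf v-\mathbf u^*)\ge0\qquad\text{for all }\mathbf v\in\mathbb U^L. \tag{13}$$
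*Moreover, the minimizer $\mathbf u^{\rm n}$ of (6) at $x_t$ satisfies*
$$\|\mathbf u^*-\mathbf u^{\rm n}\|\lesssim M^4\nu. \tag{14}$$

*Proof.* Put $E=H_{L+l}(\varepsilon^{\rm d})$ and $e=\varepsilon_{[t-l,t-1]}$, so that $\|E\|\lesssim M\bar\varepsilon$ and $\|e\|\lesssim\bar e$. Let $b=(u_{[t-l,t-1]},0,x_{t-l})$, which satisfies $\|b\|\lesssim\|\xi_t\|$. A feasible point with zero future input is
$$\alpha=H_{ux}^\dagger b,\qquad \bar y=Gb+(e,0),\qquad \sigma=E\alpha-(e,0).$$
The objective is strongly convex in the free variables, so there is a unique solution. The cost of this feasible point is $\lesssim M^2\|\xi_t\|^2+\bar e^2/\bar\varepsilon$. Comparing it with the regularization terms at the optimum gives
$$\bar\varepsilon\|\alpha^*\|+\|\sigma^*\|\lesssim M\nu,\qquad \|E\alpha^*\|\lesssim M^2\nu.$$

The sequence $GH_{ux}\alpha^*=\bar y^*+\sigma^*-E\alpha^*$ is an exact output for the input $\bar u^*$. Its first $l$ samples differ from the true past outputs by $\lesssim M^2\nu$. By observability, its initial state differs from $x_{t-l}$ by the same order. Hence $\bar y^*_{[0,L-1]}$ differs from the true response to $\mathbf u^*$ by $\lesssim M^3\nu$.

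For $\mathbf v\in\mathbb U^L$, put $b'=(0,\mathbf v-\mathbf u^*,0)$. A feasible direction at the optimum changes the future input by $\mathbf v-\mathbf u^*$ and the variables $(\alpha,\bar y,\sigma)$ by
$$(H_{ux}^\dagger b',\;Gb',\;EH_{ux}^\dagger b').$$
The derivative of the objective in this direction is nonnegative. This is (13), where $d$ collects the prediction error and the two regularization terms. It does not depend on $\mathbf v$, and
$$\|d\|\lesssim M\cdot M^3\nu+M\bar\varepsilon\|\alpha^*\|+M^2\|\sigma^*\|\lesssim M^4\nu.$$

Finally, take $\mathbf v=\mathbf u^{\rm n}$ in (13) and add the optimality condition of (6), tested with $\mathbf u^*$. This gives $\lambda_{\min}(R)\|\mathbf u^*-\mathbf u^{\rm n}\|\le\|d\|$. ∎

### C. Closed-loop stability guarantees

Let $V_\infty$ denote the infinite-horizon optimal cost over admissible inputs.

**Theorem 2 (Robust guarantees).** *Let (1) be minimal, let $\mathbb U$ be closed and convex with $0\in\operatorname{int}\mathbb U$, and let $u^{\rm d}$ be persistently exciting of order $L+l+n$. There are constants $c_*\ge1$ and $\lambda\in(0,1)$ with the following property. Suppose that $\xi_0\in\mathbb X(T,\bar Y)$ and, with $\Lambda$ from (4),*
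$$L\ge c_*\Lambda,\qquad \sqrt{\bar\varepsilon}+\bar e\le\frac1{c_*M^6\bar Y}. \tag{15}$$
*Then Algorithm 1 is feasible at all times, $u_t\in\mathbb U$, and the following hold.*

*(i) $Y_L(\xi_t)\le\bar Y$ for all $t\ge0$.*

*(ii) There is a time $t_0\le c_*\Lambda$, with $t_0=0$ if $Y_L(\xi_0)\le1$, such that $\|\xi_{t_0}\|\le c_*$ and*
$$\|\xi_t\|\le c_*\lambda^{t-t_0}\|\xi_{t_0}\|+c_*M^5\bar e\qquad\text{for all }t\ge t_0. \tag{16}$$

*(iii) If $\bar e=0$, the closed-loop cost satisfies*
$$\sum_{t\ge0}\big(\|u_t\|_R^2+\|y_t\|_Q^2\big)\le V_\infty(x_0)+c_*\lambda^L+c_*M^6\bar Y\sqrt{\bar\varepsilon}. \tag{17}$$

*Proof.* Feasibility and $u_t\in\mathbb U$ follow from Lemma 4. Part I proves invariance, Part II proves settling and convergence, and Part III bounds the cost. We enlarge $c_*$ finitely often, and none of the other constants depends on it.

**Part I.** Put $v_t=\sqrt{Y_L(\xi_t)}$, and let $w_t^{\rm cl}$ be the weighted input-output pair in closed loop. Consider the vector
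$$\big(w_t^{\rm cl},\;w(x_{t+1}),\;P_{\rm o}^{1/2}\xi_{t+1}\big).$$
By (7), (8) and (14), it differs from the vector produced by the nominal input at $\xi_t$ by at most
$$\eta_t=c_2M^5(\sqrt{\bar\varepsilon}\,v_t+\bar e),$$
where $c_2$ is a constant.

We show by induction that $\xi_t\in\mathbb D$ and $v_t\le\sqrt{\bar Y}$. Both hold at $t=0$, by Theorem 1 and the definition of $\mathbb X(T,\bar Y)$. If they hold at time $t$, then (15) gives $\eta_t\le c_2/(c_*M\sqrt{\bar Y})$. Since $L\le M$, a large $c_*$ ensures
$$L\eta_t\le(1-\theta)\delta,\qquad \eta_t\le a/\sqrt{\bar Y}. \tag{18}$$
By (11b), $F(x_{t+1})\le\theta\delta+L\eta_t\le\delta$. By (11c),
$$v_{t+1}\le\phi(v_t)+\eta_t,\qquad \phi(v)=v-a\min\{v,1/v\}, \tag{19}$$
with $\phi(0)=0$. The function $\phi$ is increasing. Hence, for every $b\in[1,\sqrt{\bar Y}]$, the inequality $v_t\le b$ implies
$$v_{t+1}\le b-a/b+\eta_t\le b.$$
Taking $b=\sqrt{\bar Y}$ completes the induction and proves (i).

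**Part II.** By (10),
$$h_k(x_{t+1})\le h_{k+1}(x_t)+2\zeta(x_t)+\eta_t.$$
Iterate this and use Lemma 3, (11a) and (18). For $k_{\rm s}\le t\le L$, we obtain
$$\sqrt{V_L(x_t)}=h_0(x_t)\le h_t(x_0)+\sum_{s<t}\big(2\zeta(x_s)+\eta_s\big)\lesssim1+L\rho^{L/2}\lesssim1.$$
At these times, also $\|w_t^{\rm cl}\|\le h_0(x_t)+\eta_t\lesssim1$. We may assume $k_{\rm s}+l\le L$, so $v_{k_{\rm s}+l}\le b_0$ for a constant $b_0\ge1$.

Set $t_0=0$ if $v_0\le1$, and $t_0=k_{\rm s}+l$ otherwise. Part I with $b=\min\{b_0,\sqrt{\bar Y}\}$ gives $v_t\le b_0$ for all $t\ge t_0$. At these times, $\phi(v_t)\le(1-a/b_0^2)v_t$, and $v_t\asymp\|\xi_t\|$ by (7).

Choose $c_*$ so that $c_2/c_*\le a/(2b_0^2)$. Then (19) gives
$$v_{t+1}\le\lambda v_t+c_2M^5\bar e,\qquad \lambda=\max\Big\{1-\frac a{2b_0^2},\sqrt\rho\Big\}.$$
Iterating proves (ii).

**Part III.** Let $\bar e=0$, so that $\eta_t=c_2M^5\sqrt{\bar\varepsilon}\,v_t\le v_t$. By (10),
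$$\|w_t^{\rm cl}\|^2+V_L(x_{t+1})\le\Big(\sqrt{V_L(x_t)+\zeta(x_t)^2}+\eta_t\Big)^2.$$
With (11a), this yields
$$\|w_t^{\rm cl}\|^2+V_L(x_{t+1})-V_L(x_t)\lesssim\rho^L\min\{1,v_t^2\}+M^5\sqrt{\bar\varepsilon}\,v_t^2.$$
Parts I and II give $\sum_t\min\{1,v_t^2\}\lesssim L$ and $\sum_tv_t^2\lesssim L\bar Y$. Summing over $t$ proves (17), because $V_L\le V_\infty$, $L\le M$ and $L\rho^L\lesssim\lambda^L$. ∎

For plants without exponentially unstable modes, the result takes a simple form.

**Corollary 1.** *In Theorem 2, let $\mathbb U$ be bounded and let all eigenvalues of $A$ lie in the closed unit disc. For $r_0\ge1$, the ball $\|\xi_0\|\le r_0$ is contained in a set $\mathbb X(T,\bar Y)$ with $T\lesssim r_0$ and $\bar Y\lesssim r_0^{2n+1}$. Hence, under the noise bound in (15), a horizon of order $r_0$ suffices on this ball.*

*Proof.* Suppose that $x_0$ cannot be steered to zero in $T\ge2n$ steps. Strictly separating zero from the reachable set gives a sequence $\psi_j=A^\top\psi_{j+1}$ with
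$$\psi_0^\top x_0>r\sum_{j=1}^T\|B^\top\psi_j\|\gtrsim\sum_{j=0}^{T-n}\|\psi_j\|\gtrsim T\|\psi_0\|.$$
The middle inequality follows from controllability. The last one is immediate for the Schur part of $A$. For Jordan blocks on the unit circle, it is inequality (27) of the Appendix with $\beta=0$, after reversing time and the order of the coordinates.

Thus $T\lesssim\|x_0\|$, so some $T\lesssim r_0$ permits steering from the whole ball. Along the way, $\|x_k\|\lesssim r_0T^{n-1}+T^n\lesssim r_0^n$, which gives the cost bound. ∎

**Remark 1 (Relation to [1]).** Theorem 2 recovers the horizon order of [1] on sublevel sets. Let $Y_L(\xi)\le\bar Y$ and $L\ge c\bar Y$ for a large constant $c$. Among the first $c\bar Y$ steps of the plan, some $n$ consecutive steps have small cost. By (2), the deadbeat input is admissible there and costs at most one. Hence $\xi\in\mathbb X(T,\bar Y+1)$ with $\Lambda\lesssim\bar Y$. Our bound is smaller in order whenever $T\ll\bar Y$. Unlike the theorem in [1], ours uses convexity of $\mathbb U$.

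**Remark 2 (Relation to terminal equality constraints).** Let $\mathbb U$ be bounded, and suppose that $x_0$ can be steered to zero in $T$ steps. States grow at most exponentially, so one can take $\Lambda\lesssim T+\ln(1+\|\xi_0\|)$. If $A$ is invertible and the past inputs are admissible, solving (1) backward from $x_T=0$ gives $\Lambda\lesssim T$. In that case, dropping the terminal equality constraint of [4] costs at most a constant factor in the horizon.

## V. Examples

The following two plants show that both terms of $T+\ln\bar Y$ are needed. Both are minimal, and we take $\mathbb U=[-1,1]$, $Q=I$ and $R=1$. Superscripts on $x$ denote coordinates.

(a) The triple integrator, with $l=3$:
$$x^1_{t+1}=x^1_t+x^2_t,\quad x^2_{t+1}=x^2_t+x^3_t,\quad x^3_{t+1}=x^3_t+u_t,\quad y_t=x^1_t.$$

(b) An unstable mode with a delay line, with $l=1$:
$$x^1_{t+1}=2x^1_t+u_t,\quad x^2_{t+1}=x^3_t,\quad x^3_{t+1}=u_t,\quad y_t=(x^1_t,\;x^2_t+u_t,\;x^3_t).$$

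**Proposition 1.** *For each of these plants and every $L\ge4$, there is an initial condition $\xi_0\in\mathbb X(T,\bar Y)$ from which the closed loop is unbounded, where*

- *$\|\xi_0\|\lesssim L$, $T\lesssim L$ and $\bar Y\lesssim L^7$ in case (a);*
- *$T=3$ and $\ln\bar Y\lesssim L$ in case (b).*

*This holds for the nominal scheme, and for Algorithm 1 with $\bar e=0$ and all sufficiently small $\bar\varepsilon$.*

Case (a) rests on Fuller's observation that the relay-controlled triple integrator is unstable at large amplitudes [16]. The proof shows that the amplitude needed is only of order $L$.

*Proof.* We use (13), with $d=0$ for the nominal scheme.

(a) We have
$$\tfrac12\partial_{u_0}J_L=u_0+\sum_{k=3}^{L-1}\binom{k-1}2y_k.$$
Every admissible prediction satisfies $|y_k-x^1|\le g(x):=L|x^2|+L^2|x^3|+L^3$. If $|x^1|\ge2g(x)$, all $y_k$ therefore have the sign of $x^1$ and modulus at least $|x^1|/2$. If the past inputs are admissible, we then also have $\|\xi\|\lesssim|x^1|$, so $\|d\|\le|x^1|/4$ for small $\bar\varepsilon$. Thus (13) forces
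$$u_t=-\operatorname{sign}x_t^1\qquad\text{whenever }|x_t^1|\ge2g(x_t). \tag{20}$$

Define
$$|x|_*=\max\{|x^1|^{1/3},|x^2|^{1/2},|x^3|\},\qquad \Psi(x)=|x^1|+x^2x^3\le2|x|_*^3.$$
We claim that there is a number $c_3\ge1$, independent of $L$, such that every admissible trajectory obeying (20) satisfies
$$s:=|x_t|_*\ge c_3L\quad\Longrightarrow\quad\Psi(x_{t+\lceil s\rceil})\ge\Psi(x_t)+s^3/c_3. \tag{21}$$

Otherwise, take counterexamples with $c_3\to\infty$, so that $s/L\to\infty$. Interpolate them linearly and rescale them as $X^i(\tau)=x^i_{t+s\tau}/s^{4-i}$. On $[0,2]$, these functions are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a function $X$ with $|X(0)|_*=1$ and
$$\dot X^1=X^2,\qquad \dot X^2=X^3,\qquad \dot X^3=-\operatorname{sign}X^1\ \text{ where }X^1\ne0.$$
Since $X^2=0$ almost everywhere on $\{X^1=0\}$, we have $\frac{d}{d\tau}\Psi(X)=(X^3)^2$ almost everywhere. The failure of (21) gives $\Psi(X(1))\le\Psi(X(0))$, so $X^3=0$ on $[0,1]$. The differential equations then force $X^1=X^2=0$ there. This contradicts $|X(0)|_*=1$ and proves (21).

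Start at $x_0=(0,0,2c_3^2L)$ with zero past inputs, so that $\Psi(x_0)=0$. One application of (21) gives $\Psi\ge2(c_3L)^3$, and hence $|x|_*\ge c_3L$. Therefore (21) applies indefinitely, and $\Psi$ is unbounded. Since $\|\xi_0\|\lesssim L$, Corollary 1 gives the bounds on $T$ and $\bar Y$.

(b) Take $x_{-1}=(-\tfrac14,0,s)$ and $u_{-1}=0$, so that $x_0=(-\tfrac12,s,0)$. The inputs $1,0,0$ steer $x_0$ to zero, with $\bar Y\lesssim1+s^2$. Uniformly over admissible inputs,
$$\tfrac12\partial_{u_0}J_L=s+O(4^L).$$
Choose $s=c4^L$ with $c$ large. For small $\bar\varepsilon$, we have $\|d\|\le s/2$, and (13) forces $u_0=-1$. Then $x^1_1=-2$. Every admissible input satisfies $x^1_{t+1}+1\le2(x^1_t+1)$, so $x_t^1\to-\infty$. ∎

To verify the table in Section I, start plant (a) at $(0,0,r_0)$. Every admissible input gives $y_k\ge\binom k2r_0-\binom k3$, so the first $r_0$ steps already cost at least of order $r_0^7$. Hence $\bar Y\gtrsim r_0^7$ and $\gamma\gtrsim r_0^5$. The last two entries are Corollary 1 and Proposition 1(a).

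## VI. Conclusion

For minimal linear plants with compact convex input constraints and small noise, data-driven MPC without terminal ingredients is stabilizing with a horizon of order $T+\ln\bar Y$. This order is optimal in the worst case, although particular plants may need less. The constants depend on the plant, and we have not optimized them or the noise threshold. We leave open the treatment of output constraints and the sharpness of the exponent $1/3$ for unbounded input sets.

## Appendix: Proof of Lemma 3

Part I introduces a nonincreasing quantity $S_k\ge h_k^2$. Part II proves the lemma for unbounded $\mathbb U$. For bounded $\mathbb U$, Part III provides an interpolation inequality, Part IV derives a contraction of $S_k$, and Part V adds up the contraction times.

We may assume $L\ge c_1\Lambda$, since $h_k=0$ for $k\ge L$. Throughout, $(x_k,u_k,y_k,w_k)$ is the optimal trajectory of (6).

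**Part I.** Set $u_k$, $y_k$, $w_k$ and $\psi_k$ to zero for $k\ge L$. Define the costate and the multipliers by
$$\psi_k=A^\top\psi_{k+1}+C^\top Qy_k,\qquad \mu_k=-Ru_k-D^\top Qy_k-B^\top\psi_{k+1}. \tag{22}$$
Then $\mu_k=-\frac12\nabla_{u_k}J_L$ for $k<L$, and $\mu_k=0$ otherwise. Optimality gives
$$\mu_k^\top u_k=\max_{v\in\mathbb U}\mu_k^\top v\ge r\|\mu_k\|. \tag{23}$$
For any trajectory $(x',u',w')$ of (1), admissible or not, substituting (22) shows that
$$\psi_k^\top x_k'-\psi_{k+1}^\top x_{k+1}'=w_k^\top w_k'+\mu_k^\top u_k'\qquad\text{for all }k\ge0. \tag{24}$$
Define
$$S_k=\sum_{j\ge k}\big(\|w_j\|^2+\mu_j^\top u_j\big). \tag{25}$$
By (23), $S_k$ is nonincreasing and $S_k\ge h_k^2$. It therefore suffices to find $k\lesssim\Lambda$ with $S_k<\delta^2$. Applying (24) to the optimal trajectory gives $S_k=\psi_k^\top x_k$ for $k\le L$.

Next, apply (24) to the steering trajectory in the definition of $\mathbb X(T,\bar Y)$, continued by zero. By (23) and optimality,
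$$S_0\le\|w\|\|w'\|+\sum_{k<T}\mu_k^\top u_k,\qquad \|w\|^2\le\|w'\|^2\le\bar Y.$$
Hence $S_T\le\bar Y$.

Finally, put $\omega_k=S_k-S_{k+n}$. Apply (24) to the deadbeat trajectory that starts at time $k$ from a unit vector in the direction of $\psi_k$. This gives $\|\psi_k\|\lesssim\sum_{j=k}^{k+n-1}(\|w_j\|+\|\mu_j\|)$. With (2) and (23), we obtain
$$\|\psi_k\|\lesssim\sqrt{\omega_k}+\omega_k\quad(k\ge0),\qquad \|x_k\|\lesssim\sqrt{\omega_k}\quad(k\le L-n). \tag{26}$$

**Part II.** For $k\le L-n$, (26) gives $S_k\lesssim\omega_k+\omega_k^{3/2}$. If $S_k\ge\delta^2$, it follows that $\omega_k\gtrsim S_k^{2/3}$, and therefore
$$S_k^{1/3}-S_{k+n}^{1/3}\ge\frac{\omega_k}{3S_k^{2/3}}\gtrsim1.$$
For $k>L-n$, we have $S_{k+n}=0$. Since $S_T\le\bar Y$, there is $k\lesssim T+\bar Y^{1/3}$ with $S_k<\delta^2$. This proves the lemma for unbounded $\mathbb U$. From now on, $\mathbb U$ is bounded.

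**Part III.** Let $\mathsf J$ be an upper Jordan block of size $\kappa\le n$ with eigenvalue $\chi$, where $|\chi|=1$. For every integer $h$ and all $i\le j$,
$$(\mathsf J^h)_{ij}=\binom h{j-i}\chi^{h-j+i}.$$
Suppose that $z_{j+1}=\mathsf Jz_j+b_j$ on a set $I$ of $\tau\ge\kappa$ consecutive integers. Let $\beta$ be the sum of $\|b_j\|$ over $j,j+1\in I$. We claim that the coordinates of $z_k$, for any $k\in I$, satisfy
$$|z_k^i|\lesssim\tau^{-i}\sum_{j\in I}\|z_j\|+\tau^{\kappa-i}\beta,\qquad i=1,\dots,\kappa. \tag{27}$$

The first coordinate of $\mathsf J^hz_k$ is $\chi^hq(h)$, where
$$q(h)=\sum_{i=1}^\kappa\binom h{i-1}\chi^{1-i}z_k^i.$$
Since $\|z_j-\mathsf J^{j-k}z_k\|\lesssim\tau^{\kappa-1}\beta$ on $I$, we have
$$\sum_{j\in I}|q(j-k)|\lesssim\sum_{j\in I}\|z_j\|+\tau^\kappa\beta.$$
On polynomials $f$ of degree below $\kappa$, the expression $\tau^{-1}\sum_{j=0}^{\tau-1}|f(j/\tau)|$ is a norm for each $\tau\ge\kappa$. As $\tau\to\infty$, these norms converge to the $L^1(0,1)$ norm, uniformly on bounded sets. They are therefore equivalent to any fixed norm, uniformly in $\tau$. After shifting and rescaling $q$, this gives
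$$\max_{|s|\le\tau}|q^{(i-1)}(s)|\lesssim\tau^{-i}\sum_{j\in I}|q(j-k)|.$$
The forward difference of $q$ of order $i-1$ at zero has modulus $|z_k^i|$. It is an average of $q^{(i-1)}$ over $[0,i-1]$, so (27) follows.

**Part IV.** Choose complex coordinates $P^{-1}x$ in which $A$ is block diagonal, with

- one Schur block,
- one block whose eigenvalues lie outside the closed unit disc, and
- at most $n$ Jordan blocks with eigenvalues of modulus one.

Any of these may be absent. Transform the costate to $P^\top\psi$. Then $S_k=\psi_k^\top x_k$ is a sum of contributions from the blocks.

Consider the first two blocks. By (2), $\|x_0\|+\|x_L\|\lesssim\sqrt{\bar Y}$. Solve the Schur block forward from time $0$ and the second block backward from time $L$. Since the inputs are bounded, there is an integer $k_0$, independent of $L$, with $T\le k_0\lesssim\Lambda$, such that both components are $\lesssim1$ on $[k_0,L-k_0]$. By (26), for $k_0\le k\le L-k_0-n$, their contribution has modulus
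$$\lesssim\|\psi_k\|\min\{1,\|x_k\|\}\lesssim\omega_k. \tag{28}$$

Now fix $k\ge k_0$ with $S_k\ge\delta^2$. Consider a unit-circle block $b$ of size $\kappa$, with state component $z$ and costate component $\pi$. Define
$$\tau=\tau_b(k)=\max\big\{n,\lceil S_k^{1/(2\kappa+1)}\rceil\big\},\qquad \Omega_b=S_k-S_{k+\tau+n}.$$
Then $\Omega_b\le S_k\asymp\tau^{2\kappa+1}$. On $I=\{k,\dots,k+\tau-1\}$, we have $\sum_{j\in I}\omega_j\le n\Omega_b$. Hence (26) and the Cauchy–Schwarz inequality give
$$\sum_{j\in I}\|\psi_j\|\lesssim\Omega_b+\sqrt{\tau\Omega_b},\qquad \sum_{j\in I}\|w_j\|\le\sqrt{\tau\Omega_b}.$$

By (22), $\|\pi_j-\mathsf J^\top\pi_{j+1}\|\lesssim\|w_j\|$. Reversing time and the order of the coordinates puts this in the form of Part III, with index $\kappa+1-i$ in place of $i$. Thus
$$|\pi_k^i|\lesssim\tau^{i-\kappa-1}\big(\Omega_b+\sqrt{\tau\Omega_b}\big)+\tau^{i-1}\sqrt{\tau\Omega_b}\lesssim\tau^{i-1/2}\sqrt{\Omega_b}, \tag{29}$$
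where the last step uses $\sqrt{\Omega_b}\lesssim\tau^{\kappa+1/2}$. This holds even if $I$ extends beyond the horizon.

We bound $z_k$ in two ways. First, suppose that $k+\tau+n\le L$. Then $\sum_{j\in I}\|x_j\|\lesssim\sqrt{\tau\Omega_b}$ by (26), and bounded inputs give $\beta\lesssim\tau$ in (27). Hence $|z_k^i|\lesssim\tau^{\kappa+1-i}$. With (29), this yields
$$|\pi_k^\top z_k|\lesssim\sqrt{\Omega_bS_k}\qquad\text{if }k+\tau+n\le L. \tag{30}$$

Second, the steering trajectory, continued by zero, has the same initial state as the optimal one and vanishes at time $k\ge T$. Subtracting the two trajectories gives $z_k=\sum_{j<k}\mathsf J^{k-1-j}b_j$ with $\|b_j\|\lesssim1$. Hence $|z_k^i|\lesssim k^{\kappa+1-i}$. With (29), this yields
$$|\pi_k^\top z_k|\lesssim S_k\,\frac k\tau\qquad\text{if }\tau\ge k. \tag{31}$$

By (31), there is a constant $c_0\ge1$ such that each block with $\tau_b(k)\ge c_0k$ contributes at most $S_k/(2n)$ in modulus. Call the remaining unit-circle blocks *active* at time $k$, and put
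$$\Theta(k)=n+\sum_{b\text{ active at }k}\tau_b(k),\qquad \Omega=S_k-S_{k+\Theta(k)}.$$
Suppose that $k+\Theta(k)\le L-k_0$. The inactive blocks contribute at most $S_k/2$ in total, so (28) and (30) imply
$$S_k\lesssim\Omega+\sqrt{\Omega S_k}\le2\sqrt{\Omega S_k}.$$
Thus there is a constant $\theta_1\in(0,1)$ such that
$$S_{k+\Theta(k)}\le\theta_1S_k\qquad\text{if }k\ge k_0,\ \ S_k\ge\delta^2,\ \ k+\Theta(k)\le L-k_0. \tag{32}$$

**Part V.** Define $k_{i+1}=k_i+\Theta(k_i)$ as long as $S_{k_i}\ge\delta^2$. We show by induction that (32) applies at every such step and that $k_{i+1}\le c_4\Lambda$, for a constant $c_4$ independent of $i$ and $c_1$.

Suppose that (32) applied at $k_0,\dots,k_{i-1}$ and that $S_{k_i}\ge\delta^2$. Then $\delta^2\le\theta_1^i\bar Y$, so $i\lesssim\Lambda$.

Since $\tau_b$ is nonincreasing, an active block stays active. For a block $b$ that is active at $k_i$, let $k^{(b)}$ be the first of the times $k_0,\dots,k_i$ at which it is active. The numbers $\tau_b(k_j)\asymp S_{k_j}^{1/(2\kappa+1)}$ decay geometrically. Their sum over all $j\le i$ with $k_j\ge k^{(b)}$ is therefore $\lesssim\tau_b(k^{(b)})<c_0k^{(b)}$. Consequently,
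$$k_{i+1}\lesssim\Lambda+\sum_{b\text{ active at }k_i}k^{(b)}. \tag{33}$$

Each activation time is either $k_0$ or of the form $k_{j+1}$ with $j<i$. In the second case, (33) at step $j$ bounds it in terms of $\Lambda$ and strictly earlier activation times. There are at most $n$ activation times. Going through them in increasing order shows that each is $\lesssim\Lambda$, and then (33) gives $k_{i+1}\le c_4\Lambda$.

Choose $c_1$ so large that $c_1\Lambda\ge c_4\Lambda+k_0+n$. Then $k_{i+1}\le L-k_0$, so (32) applies at $k_i$, which completes the induction.

Since $S_{k_i}$ decays geometrically, the construction stops at some $k_i\le c_1\Lambda$ with $S_{k_i}<\delta^2$. Hence $h_k\le\delta$ for all $k\ge\lceil c_1\Lambda\rceil$. ∎
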